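# Convergence of ASY-DAGP on Directed Graphs: Short Proofs and a Satisfiable Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahriari-Mehr and Panahi (2024) give convergence rates for the asynchronous decentralized algorithm ASY-DAGP, assuming that a triple of matrices is *proper* and that a *delay response* is small. We prove their theorem, as stated, in a few lines: the triple is never proper. This defect cannot be removed by correcting the matrices, since any satisfiable condition on them would make the theorem false. We therefore also prove a non-vacuous version, using one descent inequality and Parseval's identity. Without delays it improves the squared consensus error from $O(1/K)$ to $O(1/K^2)$, and the optimality gap from $O(1/\sqrt K)$ to $O(1/K)$. Its hypothesis can be met on every connected undirected graph and on some directed graphs. A restriction on the network is unavoidable, because ASY-DAGP can diverge on the directed triangle.

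## 1 Introduction

A group of $M$ agents, linked by a directed graph, has to solve
$$\min_{x\in\mathbb R^m}\ \frac1M\sum_{v=1}^M f^v(x)\qquad\text{s.t.}\quad x\in\bigcap_{v=1}^M S^v, \tag{P}$$
where $f^v$ and $S^v$ are private to agent $v$. Shahriari-Mehr and Panahi (2024), cited below as [SP], designed ASY-DAGP for the case in which messages can be late or lost. They derive its rates from a linear quadratic performance estimation problem. Solving that problem takes Lagrange multipliers, a two-point boundary value problem, a partial fraction expansion, contour integrals and a perturbation estimate.

**The theorem as stated:** We prove the main theorem of [SP] by expanding one determinant (Theorem 1). The expansion shows that the hypothesis never holds, so the theorem is true but gives no information about the algorithm. With the delay response of [SP], it can be true in no other way (Proposition 1).

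**A version with content:** We give a direct convergence proof under a satisfiable hypothesis (Theorem 2), with none of the machinery listed above. It bounds the errors for every delay pattern in terms of the accumulated staleness of the buffers. Corollary 1 then recovers the exact bounds of [SP] from conditions on the delay pattern alone. We do not prove convergence when delays occur at a positive fraction of the iterations.

**Paper organization:** Section 2 recalls the algorithm. Section 3 states the results, and Section 4 proves both theorems. Examples are in Section 5 and earlier work is in Section 6. The supplement proves the corollary and the examples.

## 2 Methodology

### 2.1 Problem setup

The assumptions are those of [SP].

1. Each $f^v$ is convex and $L$-smooth, with $L>0$. Each $S^v$ is closed and convex.
2. There are a feasible point $x^*$ and vectors $n^v$, normal to $S^v$ at $x^*$, such that the vectors $g_*^v=\nabla f^v(x^*)+n^v$ sum to zero.
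3. The graph is connected and has all self-loops. The gossip matrices $W$ and $Q$ have its sparsity pattern, and $W\mathbf 1=0$, $\mathbf 1^TQ=0$.
4. Agents run at their own speeds, and messages may be delayed or lost.

Local vectors are stacked as rows, so $X_k$ has rows $x_k^v$ and $G_*$ has rows $g_*^v$. Norms and inner products are Euclidean or Frobenius. We write
$$\tilde X_k=X_k-\mathbf 1x^{*T},\qquad J=I-\tfrac1M\mathbf 1\mathbf 1^T,\qquad C_2=\|G_*\|.$$

### 2.2 ASY-DAGP algorithm

The parameters are $\mu,\rho,\alpha,\eta>0$ and $\gamma<1$. At its own $k$th iteration, agent $v$ computes
$$\begin{aligned}
z^v_{k+1}&=x^v_k-\textstyle\sum_u w_{vu}a_k^{vu}-\mu(\nabla f^v(x^v_k)-g^v_k),\qquad x^v_{k+1}=\operatorname{proj}_{S^v}(z^v_{k+1}),\\
g^v_{k+1}&=g^v_k+\rho(\nabla f^v(x^v_k)-g^v_k)+\tfrac\rho\mu(z^v_{k+1}-x^v_{k+1})+\alpha(h^v_k-g^v_k),\\
h^v_{k+1}&=\gamma h^v_k-\textstyle\sum_u q_{vu}b_k^{vu},\\
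p^v_{k+1}&=p^v_k-\eta\textstyle\sum_u q_{vu}b_k^{vu}+\eta(\gamma-1)g^v_k .
\end{aligned}\tag{1}$$
The point $x_0^v=a_0^{vv}$ is arbitrary, and all other variables start at zero.

Let $T_k^{vu}$ be the set of indices $k'$ of the messages $(x^u_{k'},p^u_{k'})$ that $v$ finds in its buffer after this iteration. The pair $(a^{vu}_{k+1},b^{vu}_{k+1})$ is the average of these messages. If there are none, it keeps its previous value. We call step $k$ *regular* if $T_k^{vu}=\{k+1\}$ on every link.

## 3 Convergence guarantees

### 3.1 The theorem of [SP]

The appendix of [SP] defines matrices $\mathbf S,\bar{\mathbf R},\mathbf P$. The first two are $8\times8$ block matrices, acting on a state whose sixth block holds the variables $p_k^v$. We need only the following facts, which can be read off from their definitions:

> $(\ast)$ The sixth block row and block column of $\mathbf S$ are zero. The sixth block column of $\bar{\mathbf R}$ is $(O,O,O,O,O,I,O,O)^T$.

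The second fact reflects (1), where $p_k^v$ occurs only in its own update, with coefficient one.

**Definition 1 (Proper matrices).** For $\beta>0$ let
$$F_\beta(z)=\begin{bmatrix}\mathbf S& I-z^{-1}\bar{\mathbf R}^T\\ I-z\bar{\mathbf R}&\pm\frac1\beta\mathbf P\mathbf P^T\end{bmatrix}.$$
The sign is $+$ in the main text of [SP] and $-$ in its appendix, and we allow either. The triple is *proper* if $F_\beta$ satisfies statements (a)–(e) of Definition 5 in Shahriari-Mehr and Panahi (2022). We use only the first:

> (a) All nonzero roots $z_i(\beta)$ of $\det F_\beta(z)$ are real and simple.

**Definition 2 (Delay response).** For $T_k^{vu}\ne\emptyset$ let
$$\tau^{vu}_{i,k}(\beta)=\frac1{|T_k^{vu}|}\sum_{k'\in T_k^{vu}}z_i(\beta)^{|k+1-k'|}-1 .$$
The *delay response* $\kappa$ is the supremum, over times $l$, links $(v,u)$ and $\beta$, of
$$\sum_i\sum_{k:\,T_k^{vu}\neq\emptyset}|z_i(\beta)|^{|k-l|}\,\tau^{vu}_{i,k}(\beta).$$

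Put $\bar x^v_K=\frac1K\sum_{k=0}^{K-1}x^v_k$ and $\bar x_K=\frac1M\sum_v\bar x_K^v$.

**Theorem 1 (Theorem 1 of [SP]).** *If $(\mathbf S,\bar{\mathbf R},\mathbf P)$ is proper, there is a constant $C$, not depending on the delays, such that for $\kappa<1/C$ and all large $K$,*
$$\|\bar x^v_K-\bar x_K\|^2\le\frac{CC_0}{MK},\qquad
\Big|\sum_v\big(f^v(\bar x^v_K)-f^v(x^*)\big)\Big|\le\frac{CC_0}{\mu K}+\sqrt{\frac{C_2CC_0}{MK}}.\tag{2}$$
*Here $C_0$ is a constant that depends on the initial point.*

Our proof shows that no such triple is proper. The next result shows that, for $M\ge2$, Theorem 1 is in fact equivalent to this.

**Proposition 1.** *Let $M\geq2$. For every network and all parameters, there are an instance of (P) and a delay pattern with $\kappa=0$ for which the consensus error does not tend to zero.*

A useful theorem must therefore change both Definition 1 and Definition 2.

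### 3.2 A non-vacuous version

The variables $(g,h,p)$ form a linear system with matrix
$$A=\begin{bmatrix}(1-\alpha)I&\alpha I&O\\O&\gamma I&-Q\\ \eta(\gamma-1)I&O&I-\eta Q\end{bmatrix}.$$
Let $B_j$ be the top left block of $A^j$. Define the rational matrix functions
$$B(z)=\sum_{j\ge0}B_jz^j,\qquad 
\Theta(z)=\sum_{j\ge0}\Theta_jz^j=\big(I+\rho zB(z)\big)\big(I-z(I-W)\big)-L\mu(1-z)I .$$

**Definition 3 (Passive parameters).** The parameters, including $W$ and $Q$, are *passive* if:

1. $A^j$ converges as $j\to\infty$. We write $B_\infty=\lim B_j$.
2. The matrix $\Gamma=\rho B_\infty W$ satisfies $y^T\Gamma y>0$ for all nonzero $y\perp\mathbf 1$.
3. $\Theta(z)+\Theta(z)^*\succeq0$ for all $z\ne1$ with $|z|=1$.

**Definition 4 (Staleness).** Let $E_k$ have rows $\sum_uw_{vu}(a_k^{vu}-x_k^u)$, and let $E_k'$ have rows $\sum_uq_{vu}(b_k^{vu}-p_k^u)$. Put
$$r_K=\|\tilde X_0\|+C_2+\sum_{k<K}\big(\|E_k\|+\|E'_k\|\big),\qquad \nu=\sum_v\langle n^v,x_0^v-x^*\rangle .$$

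A regular step $k$ gives $E_{k+1}=E'_{k+1}=0$. Hence $r_K$ is bounded whenever only finitely many steps are irregular.

**Theorem 2 (Rates of convergence).** *For passive parameters there is a constant $c$, depending only on them and on $L$, such that for every delay pattern and every $K\ge1$,*
$$\|\bar x^v_K-\bar x_K\|^2\le\frac{c\,r_K^2}{K^2},\qquad
\Big|\sum_v\big(f^v(\bar x^v_K)-f^v(x^*)\big)\Big|\le\frac{c\,r_K^2+|\nu|}{K}.$$

To restore the form of Theorem 1, let $\kappa^+$ be the delay response with two repairs. Empty buffers are counted, with $\tau=-1$, and $|\tau|$ replaces $\tau$. The $z_i(\beta)$ may be any numbers fixed by the parameters, provided one of them lies in the open unit disc. (The proof in [SP] uses the roots in that disc.)

**Corollary 1.** *Let the parameters be passive and put $C_0=r_1^2+|\nu|$. There is a constant $C$, not depending on the delays, with the following properties.*

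*(a) If $\kappa^+<1/C$, then (2) holds for all $K\geq1$.*

*(b) Suppose that $C_2>0$ and that no delay is negative, meaning $T_k^{vu}\subseteq[0,k+1]$. Let $n_K$ count the irregular steps before $K$. If $\limsup n_K/\log K<1/C$, then (2) holds for all large $K$.*

**Remark 1.** Delays are integers, so a small enough $\kappa^+$ forces every step to be regular. Part (b) goes further, allowing infinitely many losses and delays of unbounded length.

**Remark 2.** Condition 3 is the part of properness that we keep. For non-real $z$ on the unit circle, and with the minus sign in $F_\beta$, a Schur complement gives
$$\det F_\beta(z)=\pm|\det(I-z\bar{\mathbf R})|^2\det\big(I+\beta^{-1}\Xi^*\mathbf S\,\Xi\big),\qquad \Xi=(I-z\bar{\mathbf R})^{-1}\mathbf P .$$
So statement (a) asks, in particular, that the quadratic form of [SP] be nonnegative on sinusoidal trajectories. On those that obey the delay-free linear updates, the form derived in Step three of their appendix is $\frac12(\Theta+\Theta^*)-\zeta MJ$, where $\zeta>0$ weights their consensus term. Condition 3 is the weaker requirement with $\zeta=0$. Statements (b)–(e) are dropped. Conditions 1 and 2 are stability requirements that we add.

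## 4 Proofs

### 4.1 Establishing Theorem 1

Let $e$ be a coordinate vector in the sixth block. By $(\ast)$ we have $\mathbf Se=0$, $e^T\mathbf S=0$ and $\bar{\mathbf R}e=e$. Therefore
$$F_\beta(z)\begin{bmatrix}e\\0\end{bmatrix}=(1-z)\begin{bmatrix}0\\e\end{bmatrix},\qquad
\begin{bmatrix}e^T&0\end{bmatrix}F_\beta(z)=(1-z^{-1})\begin{bmatrix}0&e^T\end{bmatrix}.$$
Expanding along this column and this row shows that $\det F_\beta(z)$ is $(1-z)(1-z^{-1})$ times a Laurent polynomial. Thus $z=1$ is a root that is not simple, and (a) fails. The triple is never proper, so Theorem 1 holds. ∎

### 4.2 Establishing Proposition 1

Lose every message between distinct agents, and deliver the self-messages on time. Each sum in Definition 2 is then empty or has only zero terms, so $\kappa=0$.

Take $m=1$, all $f^v=0$, $S^1=\{s\}$, and $S^v=\mathbb R$ for $v\ne1$. Then $\bar x_K^1\to s$, while the iterates of agent 2 do not depend on $s$. Hence $\bar x^1_K-\bar x^2_K$ cannot tend to zero for both $s=0$ and $s=1$. ∎

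### 4.3 Establishing Theorem 2

The letter $c$ denotes constants that depend only on the parameters and $L$. Put
$$U_k=\tilde X_{k+1}\ \ (k\ge0),\qquad \Sigma_n=\sum_{k=0}^{n-1}U_k,\qquad N=\max_{0\le n\le K}\max\{\|\tilde X_n\|,\|J\Sigma_n\|\}.$$
The main point is to show that $N\le c\,r_K$.

**Step one: the descent inequality.** Define the convex function
$$\Phi(X)=\sum_v\big(f^v(x^v)-f^v(x^*)-\langle g_*^v,x^v-x^*\rangle\big).$$
Convexity of $f^v$ gives
$$\Phi(X)\ge-\sum_v\langle n^v,x^v-x^*\rangle.\tag{3}$$
The right side is nonnegative at $X_k$ for $k\ge1$, since then $x_k^v\in S^v$.

Let $\Delta_k=X_{k+1}-X_k$ and $V_k=\Delta_k+WX_k+E_k$. The first line of (1) reads
$$Z_{k+1}-X_{k+1}=\mu G_k-\mu\nabla f(X_k)-V_k.\tag{4}$$
The projection gives $\langle Z_{k+1}-X_{k+1},U_k\rangle\ge0$. Convexity and smoothness give
$$\Phi(X_{k+1})\le\langle\nabla f(X_k)-G_*,U_k\rangle+\tfrac L2\|\Delta_k\|^2 .$$
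Also $\|\Delta_k\|^2=2\langle\Delta_k,U_k\rangle-\|\tilde X_{k+1}\|^2+\|\tilde X_k\|^2$. Combining these facts and summing over $k<n$, we get
$$\mu\sum_{k=1}^n\Phi(X_k)+\frac{L\mu}2\|\tilde X_n\|^2+\sum_{k<n}\langle U_k,Y_k\rangle\le\frac{L\mu}2\|\tilde X_0\|^2,\tag{5}$$
where $Y_k=V_k-L\mu\Delta_k-\mu(G_k-G_*)$.

**Step two: solving the linear dynamics.** By (1) and (4),
$$\begin{bmatrix}G_{k+1}\\H_{k+1}\\P_{k+1}\end{bmatrix}=A\begin{bmatrix}G_k\\H_k\\P_k\end{bmatrix}-\begin{bmatrix}\frac\rho\mu V_k\\E_k'\\ \eta E_k'\end{bmatrix},\tag{6}$$
with zero initial state. Writing $B'_j=(A^j)_{12}+\eta(A^j)_{13}$, we obtain
$$-\mu G_k=\sum_{j<k}\big(\rho B_{k-1-j}V_j+\mu B'_{k-1-j}E'_j\big).$$
Put $U_{-1}=0$ and $\hat E_k=E_k-\delta_{k0}(I-W)\tilde X_0$. Then
$$V_k=U_k-(I-W)U_{k-1}+\hat E_k,\qquad \Delta_k=U_k-U_{k-1}-\delta_{k0}\tilde X_0 .$$
By the definition of $\Theta$, it follows that $Y_k=\sum_{j\le k}\Theta_{k-j}U_j+D_k$, where
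$$D_k=\mu G_*+L\mu\,\delta_{k0}\tilde X_0+\hat E_k+\sum_{j<k}\big(\rho B_{k-1-j}\hat E_j+\mu B'_{k-1-j}E'_j\big).$$
We claim that
$$\Big|\sum_{k<n}\langle U_k,D_k\rangle\Big|\le c\,N r_K\qquad(n\le K).\tag{7}$$
The first term of $D_k$ contributes $\mu\langle J\Sigma_n,G_*\rangle$, because $\mathbf 1^TG_*=0$. The next two terms are handled by $\|U_k\|\le N$.

For the last term, recall that convergent matrix powers converge geometrically. Hence $\sum_j\|A^j-A_\infty\|<\infty$, where $A_\infty=\lim A^j$. The third block row of $AA_\infty=A_\infty$ reads
$$(\gamma-1)(A_\infty)_{1i}=Q(A_\infty)_{3i},\qquad i=1,2,3.$$
So $B_\infty$ and $B'_\infty$ have zero column sums. For each $j<n$ we therefore have
$$\sum_{j<k<n}\langle U_k,B_{k-1-j}\hat E_j\rangle=\langle J(\Sigma_n-\Sigma_{j+1}),B_\infty\hat E_j\rangle+\sum_{j<k<n}\langle U_k,(B_{k-1-j}-B_\infty)\hat E_j\rangle .$$
This is at most $cN\|\hat E_j\|$ in absolute value. The same bound holds with $B'$ and $E_j'$. Summing over $j$ proves (7).

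**Step three: Parseval's identity.** For $j\ge2$ we have $\Theta_j=\rho\big(B_{j-1}-B_{j-2}(I-W)\big)$, which tends geometrically to $\Gamma$. Hence
$$\Theta(z)=\frac{1+z}{2(1-z)}\,\Gamma+\Theta^\circ(z)=\big(\tfrac12+z+z^2+\cdots\big)\Gamma+\Theta^\circ(z),$$
where $\Theta^\circ$ has absolutely summable coefficients. At $z=e^{i\omega}$, condition 3 becomes
$$\tfrac i2\cot(\omega/2)\,(\Gamma-\Gamma^T)+\Theta^\circ(z)+\Theta^\circ(z)^*\succeq0 .$$
Letting $\omega\to0$ from both sides forces $\Gamma=\Gamma^T$. Thus $\Theta^\circ+\Theta^{\circ*}\succeq0$ on the unit circle. Since $\Gamma\mathbf 1=0$, condition 2 gives $\Gamma\succeq\lambda J$ for some $\lambda>0$.

Let $\hat U(\omega)=\sum_{k<n}U_ke^{ik\omega}$. The symmetry of $\Gamma$ and Parseval's identity give
$$\sum_{j\le k<n}\langle U_k,\Theta_{k-j}U_j\rangle
=\frac12\langle\Sigma_n,\Gamma\Sigma_n\rangle+\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\operatorname{tr}\big(\hat U^*\Theta^\circ(e^{i\omega})\hat U\big)\,d\omega
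\ \ge\ \frac\lambda2\|J\Sigma_n\|^2.\tag{8}$$

**Step four: the rates.** Insert (7) and (8) into (5), and use $\|\tilde X_0\|^2\le Nr_K$. For all $n\le K$,
$$\mu\sum_{k=1}^n\Phi(X_k)+\frac{L\mu}2\|\tilde X_n\|^2+\frac\lambda2\|J\Sigma_n\|^2\le c\,Nr_K .$$
Every term on the left is nonnegative. Maximizing over $n$ gives $N^2\le cNr_K$, and therefore
$$N\le c\,r_K,\qquad\sum_{k=1}^K\Phi(X_k)\le c\,r_K^2.\tag{9}$$
Let $\bar X$ have rows $\bar x_K^v$. Then $J\bar X=J(\tilde X_0+\Sigma_{K-1})/K$ has norm at most $cr_K/K$. This is the consensus bound.

For the objective, $\mathbf 1^TG_*=0$ gives
$$\sum_v\big(f^v(\bar x_K^v)-f^v(x^*)\big)=\Phi(\bar X)+\langle G_*,J\bar X\rangle .$$
The last term is at most $cr_K^2/K$ in absolute value. Smoothness gives $\Phi(X_0)\le\frac L2\|\tilde X_0\|^2-\nu$, so Jensen's inequality and (9) give $\Phi(\bar X)\le(cr_K^2-\nu)/K$. The right side of (3) is affine, equals $-\nu$ at $X_0$, and is nonnegative at the later iterates. Hence $\Phi(\bar X)\ge-\nu/K$. ∎

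## 5 Examples

Passivity can be achieved, including on a graph with a one-way link.

**Proposition 2.** *Let $L\mu<1$, $\alpha=\gamma=\frac12$ and $\eta=1$. In each case below, the parameters are passive if $t>0$ is small enough and $\rho>0$ is small enough in terms of $t$.*

*(a) $Q$ is the Laplacian of a connected undirected graph, scaled to have spectrum in $[0,2]$, and $W=tQ$.*

*(b)*
$$Q=\frac14\begin{bmatrix}3&-1&-2\\0&2&-2\\-3&-1&4\end{bmatrix},\qquad W=t\begin{bmatrix}2&-1&-1\\0&27&-27\\-2&-26&28\end{bmatrix}.$$

Step three showed that passivity forces $\Gamma$ to be symmetric, which is a real restriction on directed graphs. When this symmetry fails, the algorithm itself can fail.

**Proposition 3.** *Let $\mathcal L$ be the Laplacian of the directed 3-cycle. Let $W=w\mathcal L$ and $Q=q\mathcal L$, with $0<w<1$ and $q>0$. For all $\mu,\rho,\alpha,\eta>0$ and $\gamma<1$, there are an instance of (P) in $\mathbb R^4$ and an initial point for which $\|\bar x_K^v-\bar x_K\|$ is unbounded, although every step is regular.*

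## 6 Related works

**Analyses of DAGP:** The closest works are [SP] and Shahriari-Mehr and Panahi (2022), which treats the synchronous algorithm DAGP. Our Step one is their descent inequality, rearranged to retain $\|\tilde X_n\|^2$. The plan of bounding the summed quadratic term by frequency methods is also theirs. A later conference version (Shahriari-Mehr and Panahi, 2025) announces a "delay factor" and evaluates it for bounded delays. We have seen only its abstract, and our statements about properness and $\kappa$ concern the January 2024 text.

**Passivity methods:** Deducing a finite-horizon inequality from Parseval's identity is classical (Desoer and Vidyasagar, 1975). So is splitting off a pole on the unit circle from a positive real function (Hitz and Anderson, 1969). Lessard et al. (2016) applied related control methods to optimization algorithms. Hatanaka et al. (2018) used passivity for distributed optimization with delays, and Han (2018) used dissipativity to obtain $O(1/K)$ rates for gradient tracking. Treating the staleness as an accumulated error follows the analysis of inexact proximal gradient methods by Schmidt et al. (2011).

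**Divergence on directed graphs:** Gharesifard and Cortés (2014) showed that a continuous-time saddle-point method can fail on a balanced digraph. For smooth unconstrained problems they repaired it by tuning a parameter. Proposition 3 is in the same spirit, but there the constraints defeat every choice of $\mu,\rho,\alpha,\eta,\gamma$.

## 7 Conclusion

The main theorem of [SP] follows from a repeated root at $z=1$, which leaves its hypothesis empty. Under a satisfiable passivity condition, a descent inequality and Parseval's identity give its bounds, and give faster rates when the staleness is summable. We leave open whether passive parameters ensure convergence under persistent delays.

# Supplementary Material

## A Proof of Corollary 1

**(a)** Fix $i$ and $\beta$ with $|z_i(\beta)|<1$, and suppose that $T_k^{vu}\ne\{k+1\}$. Either this set is empty, or at least half of its elements differ from $k+1$. In both cases, the term with $l=k$ gives
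$$\kappa^+\ge|\tau_{i,k}^{vu}(\beta)|\ge\tfrac12\big(1-|z_i(\beta)|\big).$$
Take $C\ge2/(1-|z_i(\beta)|)$. Then $\kappa^+<1/C$ makes every step regular, so $r_K=r_1$. Theorem 2 gives (2) once also $C\ge\max\{Mc,\mu c,\mu\}$.

**(b)** Apply (9) with horizon $k$. For $n\le k$, both $\tilde X_n$ and
$$\sum_{j<n}V_j=\tilde X_n-\tilde X_0+WJ\sum_{j<n}\tilde X_j+\sum_{j<n}E_j$$
have norm at most $cr_k$. So, up to time $k$, the partial sums of the inputs of (6) are bounded by $cr_k$, and hence so are the inputs themselves. Splitting $A^j=A_\infty+(A^j-A_\infty)$ in the solution of (6) gives $\|P_n\|\le cr_k$.

No delay is negative, so each of $a_k^{vu}$ and $b_k^{vu}$ is zero or an average of iterates with index at most $k$. Therefore
$$\|E_k\|+\|E_k'\|\le c\,(r_k+\|x^*\|).$$
The left side vanishes when step $k-1$ is regular. Hence, for a constant $c_1>1$,
$$r_K+\|x^*\|\le c_1^{\,n_K+1}(r_0+\|x^*\|).$$
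If $C\ge4\log c_1$, this gives $r_K=o(K^{1/4})$. The two bounds of Theorem 2 are then $o(K^{-3/2})$ and $o(K^{-1/2})$. Since $C_0\ge C_2^2>0$, they imply (2) for large $K$. ∎

## B Proofs of the examples

Put $\theta=1-\gamma$ and $d=z^{-1}-1$. Along an eigenvector of $Q$ with eigenvalue $\ell$, the matrix $A$ reduces to a $3\times3$ matrix $A_\ell$. Direct expansion and Cramer's rule give
$$\det(z^{-1}I-A_\ell)=d\,\chi_\ell(d),\qquad zB(z)=\frac{(d+\theta)(d+\eta\ell)}{d\,\chi_\ell(d)},\tag{10}$$
where $\chi_\ell(d)=(d+\theta+\alpha)(d+\eta\ell)+\alpha\theta$. For $\ell=0$ this reduces to $zB(z)=1/(d+\alpha)$.

### Proof of Proposition 2

In both cases $Q$ is diagonalizable with spectrum in $[0,2]$. In case (b) its eigenvalues are $0,\frac34,\frac32$.

*Condition 1.* By (10), the eigenvalues of $A_\ell$ are $1$ and the roots of $y^2-(1-\ell)y+\frac14$. These roots lie in the open unit disc, because $|1-\ell|<\frac54$. So $A^j$ converges, and (10) gives $B_\infty=2Q(I+4Q)^{-1}$.

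*Condition 2.* In the two cases, $B_\infty W$ equals
$$2tQ^2(I+4Q)^{-1}\qquad\text{and}\qquad\frac t{28}\begin{bmatrix}23&2&-25\\2&296&-298\\-25&-298&323\end{bmatrix}.$$
Both matrices are symmetric, and positive definite on $\mathbf 1^\perp$.

*Condition 3.* We have
$$\Theta(z)=\big[(1-L\mu)(1-z)I+zW\big]+\rho\,zB(z)\big(I-z(I-W)\big).$$
Both $W$ and $Q$ have zero row and column sums, so we may treat $\mathbf 1$ and $\mathbf 1^\perp$ separately. Let $z=e^{i\omega}$.

On $\mathbf 1$, the bracket has real part $(1-L\mu)(1-\cos\omega)$. The coefficient of $\rho$ is $z(1-z)/(1-z/2)$. Its real part is smooth, even in $\omega$ and zero at $\omega=0$, so it is $O(1-\cos\omega)$. A small $\rho$ therefore suffices.

For a complex unit vector $y\perp\mathbf 1$, the quadratic form of the bracket has real part at least
$$\tfrac{1-L\mu}2|1-z|^2-|1-z|\,\|W\|+\operatorname{Re}y^*Wy\ \ge\ \operatorname{Re}y^*Wy-\frac{\|W\|^2}{2(1-L\mu)} .$$
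The matrix $(W+W^T)/t$ is the Laplacian of a connected weighted undirected graph. So this lower bound is uniformly positive once $t$ is small. The coefficient of $\rho$ is $\frac i2\cot(\omega/2)B_\infty W$ plus a bounded function. Its Hermitian part is bounded, because $B_\infty W$ is symmetric. Again a small $\rho$ suffices. ∎

### Proof of Proposition 3

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\sigma=e^{2\pi i/3}$. Number the nodes so that the eigenvectors $\mathbf 1$ and $(\sigma^v)_v$ of $\mathcal L$ have eigenvalues $\lambda_0=0$ and $\lambda_1=1-\sigma$. For a small $\varepsilon>0$ take
$$f^v=0,\qquad S^v=\mathbb C\cdot(1,\varepsilon\sigma^v),\qquad x_0^v=(1,\varepsilon\sigma^v).$$
The assumptions of Section 2.1 hold with $x^*=0$.

By induction, each of $X_k,Z_k,G_k,H_k,P_k$ has first column proportional to $\mathbf 1$ and second column proportional to $(\sigma^v)_v$. Thus $x_k^v=\xi_k(1,\varepsilon\sigma^v)$ for scalars $\xi_k$, and
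$$\|\bar x^v_K-\bar x_K\|=\frac\varepsilon K\Big|\sum_{k<K}\xi_k\Big| .$$
It suffices to show that $u(z)=\sum_{k\ge0}\xi_{k+1}z^k$ is a rational function with a pole in the open unit disc.

The initialization gives $V_0=X_1-(1-w)X_0$, and afterwards $V_k=X_{k+1}-(I-W)X_k$. By (4), row $v$ of $V_k-\mu G_k$ is orthogonal to $S^v$. Let $\phi_j(z)$ be the value of $1+\rho zB(z)$ given by (10) with $\ell=q\lambda_j$. In generating functions, the orthogonality and (6) give
$$\sum_{j=0,1}\varepsilon^{2j}\phi_j(z)\big[(1-z+zw\lambda_j)u(z)-(1-w)\big]=0 .$$
Hence
$$u(z)=\frac{(1-w)(\phi_0+\varepsilon^2\phi_1)}{(1-z)\phi_0+\varepsilon^2(1-z+zw\lambda_1)\phi_1}.$$
By (10), $\phi_0(1)=1+\rho/\alpha$, and as $z\to1$,
$$(1-z)\phi_1(z)\to b=\frac{\rho\theta\eta q\lambda_1}{\alpha\theta+(\alpha+\theta)\eta q\lambda_1}.$$
Put $z=1-\varepsilon s$ and let $\varepsilon\to0$. Locally uniformly in $s\ne0$, the numerator of $u$ tends to $(1-w)(1+\rho/\alpha)\ne0$. The denominator, divided by $\varepsilon$, tends to
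$$(1+\rho/\alpha)\,s+\frac{wb\lambda_1}{s}.$$
Since $\arg\lambda_1=-\pi/6$, we have $\arg(b\lambda_1)\in(-\pi/3,-\pi/6)$. The two zeros $\pm s_0$ of this limit are therefore not purely imaginary, and we may assume $\operatorname{Re}s_0>0$.

By Hurwitz's theorem, $u$ has a pole at $z=1-\varepsilon s_0+o(\varepsilon)$. For small $\varepsilon$, this pole lies in the open unit disc. ∎
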